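# On Scheduling a Single Machine to Minimize Total Weighted Tardiness: A Compact Formulation with Integrality Gap 1+ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider jobs without release dates or deadlines that must be sequenced on one machine so as to minimize total weighted tardiness. For every fixed $\varepsilon>0$, we construct from the processing times and due dates alone a linear relaxation whose value is within a factor $1+\varepsilon$ of the optimum for all nonnegative weights. The construction takes time polynomial in the binary length of the data, with a degree that grows rapidly with $1/\varepsilon$. It yields an exact compact MIP whose root bound is never more than a factor $1+\varepsilon$ below the time-indexed bound, and is sometimes larger by a factor $\Omega(n)$. The same gap is obtained for the weighted number of late jobs, and for piecewise linear tardiness penalties whose slopes lie within a constant ratio. With release dates, in contrast, weight-independent relaxations with any constant gap need $2^{n^{\Omega(1)}}$ inequalities.

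**Keywords:** Mixed Integer Program, Scheduling, Tardiness, Extended Formulation, Integrality Gap

## 1 Introduction

Jobs $1,\dots,n$ are to be processed without preemption on a single machine. Job $j$ has an integer processing time $p_j>0$, an integer due date $d_j\ge0$ and a weight $w_j\ge0$. If it completes at time $C_j$, its tardiness is $T_j=\max\{0,C_j-d_j\}$. We minimize $\sum_j w_jT_j$ and denote the optimum by $\mathrm{OPT}(w)$. Except in Section 7, all jobs are available at time 0. We then consider schedules without idle time, put $P=\sum_jp_j$, and assume without loss of generality that $d_j\le P$.

The time-indexed formulation of this problem gives good bounds in practice, but its size is proportional to $P$. Baptiste and Sadykov [6] proposed a compact interval-indexed formulation, which applies to all piecewise linear costs. They found its linear relaxation weak, and named its strengthening as the main task left open. We ask how strong a compact formulation can be.

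A *relaxation* is a polyhedron $\Omega\subseteq\mathbb R^n$ that contains the tardiness vector of every schedule. It is described by a linear system that may use auxiliary variables. Its *gap* is at most $\rho$ if

$$\mathrm{OPT}(w)\le\rho\cdot\min\{w\cdot T:\ T\in\Omega\}\qquad\text{for all }w\ge0 .$$

As in the time-indexed formulation, the weights appear only in the objective. Without this requirement, one could state any known bound as a single constraint. We write $N$ for the binary length of the data.

**Theorem 1** *Let $0<\varepsilon\le1$ be fixed, and suppose there are no release dates or deadlines. From $p$ and $d$, one can construct in time polynomial in $N$ a linear system describing a relaxation with gap at most $1+\varepsilon$.*

The degree of the polynomial is $2^{O(\varepsilon^{-1}\log(2/\varepsilon))}$. The problem is strongly NP-hard [16], so the running time cannot also be polynomial in $1/\varepsilon$ unless P = NP. The assumption on release dates cannot be dropped, and this needs no complexity hypothesis.

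**Theorem 2** *For every $\rho\ge1$ there is $c>0$ with the following property. For infinitely many $n$, there are processing times, release dates and due dates, of $O(n)$ bits each, for which every relaxation with gap at most $\rho$ needs at least $2^{n^c}$ inequalities.*

The main difficulty in Theorem 1 is that processing times cannot be rounded, since one missing time unit may make an expensive job late. A proof of a good bound must compare large integers exactly with thresholds that depend on the weights. These thresholds are unknown when the formulation is written. Our main tool is a compact system that carries out all such comparisons, up to an inverse polynomial error.

Section 2 reviews earlier work, and Section 3 reduces the problem to a covering problem on a forest. The tool is developed in Section 4 and applied to the covering problem in Section 5. Theorems 1 and 2 are proved in Sections 6 and 7.

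## 2 Literature Review

### 2.1 Approximation Algorithms

For arbitrary nondecreasing costs without release dates, Bansal and Pruhs [5] gave a constant-factor approximation. Cheung, Mestre, Shmoys and Verschae [11] improved the factor to $4+\varepsilon$. Both results use the exponentially many knapsack cover inequalities of Carr et al. [10]. To our knowledge, $4+\varepsilon$ is the best published polynomial-time guarantee for total weighted tardiness. Approximation schemes with quasi-polynomial running time appear in [1, 3].

The shifted hierarchical grid of Section 3, and the separate pricing of the pieces of a job, are adapted from work on weighted flow time [2, 19]. In Section 5 we isolate the expensive choices and then round a vertex of a linear program, an idea that goes back to Frieze and Clarke [13].

### 2.2 Formulations

When all due dates are zero, the polyhedron of completion times is known exactly [18]. For general costs, the standard choice is the time-indexed formulation [12]. The formulations of [6] and of Boland, Clement and Waterer [9] replace time units by longer intervals. Kurpisz, Leppänen and Mastrolilli [15] showed that, for a natural formulation with the number of late jobs as objective, the gap remains unbounded after $\Omega(\sqrt n)$ rounds of the Lasserre hierarchy.

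The closest result is that of Bazzi, Fiorini, Huang and Svensson [7]. They approximate the knapsack cover inequalities by a system of quasi-polynomial size. This gives gap $2+\varepsilon$ for minimum knapsack and a constant gap for our problem. They ask whether polynomial size and constant gap can be achieved together for minimum knapsack, which is the one-node case of Theorem 3 below. Bienstock and McClosky [8] obtain gap $1+\varepsilon$ for minimum knapsack with constraints that depend on the costs.

From [7] we take the idea of comparing a solution with a reference set on its largest items. We also use disjunctive programming [4], the local distributions of Sherali and Adams [20], hashing along a tree [21], and the comparison of integers by hashing their prefixes [17]. The additional ingredient is a hash function whose small collision probability follows from polynomially many linear constraints (Claim 3).

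## 3 Basic Results

### 3.1 A covering problem

Fix an integer $K\ge2$. An instance of the *covering problem* consists of the following data.

- A rooted forest. Every root is an internal node, and every internal node $v$ has $K$ children $v_1,\dots,v_K$.
- An integer demand $D_v\ge0$ for each leaf $v$.
- For each internal node $v$, items $e=1,\dots,n_v$ with positive integer sizes $p_e$, numbered by nonincreasing size.
- For each item, a set of *options*. These are subsets of $\{1,\dots,K\}$ that form a chain under inclusion, starting with $\emptyset$.

A *selection* chooses one option $S_e$ for each item. The *load* of a root is 0. The load of $v_i$ is the load of $v$ plus the total size of the items $e$ of $v$ with $i\in S_e$. A selection is *feasible* if the load of every leaf is at least its demand. We assume that a feasible selection exists. Options have costs $c_{e,S}\ge0$ with $c_{e,\emptyset}=0$, and we seek a feasible selection of minimum cost.

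**Theorem 3** *Let $0<\varepsilon\le1$. From an instance of length $N$, given without its costs, one can construct in time $N^{O(K^4/\varepsilon)}$ a linear system whose variables include $x_{e,S}$, such that:*

- *the incidence vector of every feasible selection extends to a solution;*
- *for all costs, every solution satisfies $(1+\varepsilon)\,c\cdot x\ge$ the minimum cost of a feasible selection.*

This theorem is proved in Section 5.

### 3.2 From schedules to selections

Let $g\ge2$ be an integer and $K=g^g$. After a change of time unit, all $p_j$ and $d_j$ are multiples of $K$. Let $H$ be the least integer with $K^H\ge P$. We define one covering instance for each *shift* $(\alpha,\beta)$, where $0\le\alpha<g$ and $0\le\beta<K$ are integers.

Put $\lambda_\ell=g^\alpha K^\ell$. The *grid of level $\ell$* consists of the integers congruent to $\beta(\lambda_0+\dots+\lambda_{\ell-1})$ modulo $\lambda_\ell$. It cuts the time axis into half-open *cells*. Each cell of level $\ell+1$ is the union of $K$ cells of level $\ell$, which are its children.

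For job $j$, let $t_{j0}=d_j$. For $\ell\ge1$, let $t_{j\ell}$ be the first point of the grid of level $\ell$ that is at least $d_j+\lambda_\ell$. Thus $\lambda_\ell\le t_{j\ell}-d_j<2\lambda_\ell$ for $\ell\ge1$.

For $0\le\ell\le H$, *zone $\ell$* of job $j$ is the interval $[t_{j\ell},t_{j,\ell+1})$. It is a union of cells of level $\ell$, and it meets at most two cells of level $\ell+1$. For each such cell $v$, we give $v$ an item of size $p_j$. The options of this item are the initial segments, in time order, of the children of $v$ that lie in the zone. The *delay* of a nonempty option is its right endpoint minus $d_j$. The empty option has delay 0.

The roots are the cells of level $H+1$ that meet $[0,P]$ or hold an item. The internal nodes are the roots, the cells that hold items, and their ancestors up to level $H+1$. All other children of internal nodes are leaves. There are $O(KnH^2)$ nodes. Put

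$$D(t)=\sum_{j:\,d_j\le t}p_j-t .$$

The demand of a leaf is the maximum of 0 and of $D(t)$ over the times $t\ge0$ in the leaf. It is found by checking the first such time and the due dates in the leaf.

**Claim 1** *For every feasible selection, there is a schedule in which $T_j$ is at most the largest delay chosen for an item of job $j$.*

**Proof:** Let $\bar d_j$ be $d_j$ plus this largest delay. The chosen cells of job $j$ are disjoint and lie in $[d_j,\bar d_j)$. Hence, for $0\le t\le P$, feasibility gives $\sum_{j:\,d_j\le t<\bar d_j}p_j\ge D(t)$. Equivalently, $\sum_{j:\,\bar d_j\le t}p_j\le t$. This is also true for $t>P$. Sequencing the jobs by nondecreasing $\bar d_j$ therefore meets all the dates $\bar d_j$. □

**Claim 2** *For every schedule, one can choose a feasible selection for each shift so that, for every job $j$, the total delay of its items, averaged over the shifts, is at most $(1+24/g)T_j$.*

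**Proof:** In each zone of job $j$, choose the cells that meet $[d_j,C_j)$. At any time $t\ge0$, the load is then at least $\sum_{j:\,d_j\le t<C_j}p_j\ge D(t)$. So the selection is feasible.

If $T_j=0$, nothing is chosen for job $j$. Otherwise write $T=T_j\ge K$, and let $\ell$ satisfy $\lambda_\ell\le T<\lambda_{\ell+1}$. Zones above $\ell$ are not used. The zones below $\ell$ contribute a total delay of at most $4(\lambda_1+\dots+\lambda_\ell)\le8\lambda_\ell$.

An item of zone $\ell$ has delay at most $T+\lambda_\ell\le2T$. A second item of this zone is used only if $[d_j,C_j)$ contains a grid point of level $\ell+1$. The $K$ offsets of that grid lie in $[0,\lambda_{\ell+1})$ and are at least $\lambda_\ell$ apart. So this happens for at most $T/\lambda_\ell+2$ values of $\beta$. Averaged over $\beta$, the total delay is at most

$$T\left(1+\frac{9\lambda_\ell}{T}+\frac{2T}{\lambda_{\ell+1}}+\frac4K\right).$$

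Write $\lambda_\ell=g^{\lfloor\log_gT\rfloor-i}$. As $\alpha$ varies, $i$ takes each of the values $0,\dots,g-1$ once. We have $\lambda_\ell/T\le g^{-i}$ and $T/\lambda_{\ell+1}\le g^{-(g-1-i)}$, so both ratios average to at most $2/g$. Finally, $4/K\le2/g$. □

## 4 The splitting formulation

This section does not depend on scheduling. Let $Q$ be a polytope in the unit cube, given by a linear system. Some sequences of its coordinates are designated as *strings*.

A *word* for a string $s$ is a 0/1 sequence $\pi$ no longer than $s$. It *prescribes* the values of the first $|\pi|$ coordinates of $s$. A *code* for $s$ is a set of words such that every word of full length has exactly one prefix in the set. A *pattern* is a list of pairs (string, word).

For one given code, disjunctive programming splits a point of $Q$ into components, one for each word. The next proposition does this approximately for all small codes at once.

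**Proposition 1** *Let $r\ge1$ and $\delta>0$. Let $M\ge4$ be an upper bound on $1/\delta$ and on the length of the description of $Q$ and its strings. One can construct in time $M^{O(r)}$ a linear system, whose variables include a vector $y\in Q$, such that every 0/1 point of $Q$ extends to a solution.*

*Moreover, each solution associates with every pattern $E$ of at most $r$ pairs a vector $z(E)=(\mu(E),y(E))$, independent of the order of the pairs. It satisfies $\mu(E)\ge0$, $y(E)\in\mu(E)Q$ and $z(\emptyset)=(1,y)$, as well as the following.*

*(a) If $E$ prescribes the value $b$ for coordinate $i$, then $|y_i(E)-b\,\mu(E)|\le\delta$.*

*(b) If $E$ has fewer than $r$ pairs and $\Pi$ is a code for a string $s$, then all coordinates of $\sum_{\pi\in\Pi}z(E,(s,\pi))-z(E)$ lie in $[0,2\delta|\Pi|]$.*

### 4.1 A hash function

Let $k=\lceil\sqrt{\log_2M}\rceil$, and let $m$ be the least integer with $k^m\ge M$. Then $m\le k^2$. Choose a prime $q$ between $12k^3$ and $24k^3$. A *seed* is a sequence of $2m$ pairs $(\xi_\tau,\zeta_\tau)\in\mathbb F_q^2$, one for each *round* $\tau=1,\dots,2m$.

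To hash a word, pad it with zeros and write it on the leaves of a complete $k$-ary tree of depth $m$. Every node $u$ computes symbols $A_u(0),\dots,A_u(2m)\in\mathbb F_q$. At a leaf, all these symbols equal the bit written there. At a node $u$ with children $u_1,\dots,u_k$, we put $A_u(0)=0$ and, for $\tau\ge1$,

$$G_{u,i}(\tau)=\sum_{\tau'=0}^{\tau-1}\xi_\tau^{\tau'}A_{u_i}(\tau'),\qquad i=1,\dots,k,\tag{1}$$

$$A_u(\tau)=\sum_{i=1}^k\zeta_\tau^{\,i-1}G_{u,i}(\tau).\tag{2}$$

We call $(A_u(0),\dots,A_u(\tau))$ the *history* of $u$ at round $\tau$, and $(G_{u,i}(\tau))_{i\le k}$ its *digest*. The *hash* of the word is the history of the root at round $2m$. For a fixed seed, the hash is a linear function of the padded word.

All levels of the tree share the random pair of a round. A difference between two words is never erased from a history, and every round gives it a new chance to climb one level. This is why a short seed suffices.

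We have $q\le k^8$, $k^m\le kM$ and $k^2\le4\log_2M$. Hence $q^m$ and $q^k$ are both $M^{O(1)}$. There are thus only $M^{O(1)}$ seeds, and only $M^{O(1)}$ possible values of a history or a digest.

### 4.2 Variables and constraints

We introduce *registers*, each with a finite set of possible values.

- Each coordinate that occurs in a string has a *bit register*, with values 0 and 1.
- For each string $s$ and each length $\ell\le|s|$, there is a register for each history and each digest that arises in hashing the first $\ell$ coordinates of $s$.

A history at round $\tau$ is indexed only by the first $\tau$ pairs of the seed. A digest at round $\tau$ is indexed only by the first $\tau-1$ pairs and by $\xi_\tau$. Registers are linked by the following *rules*, each of which involves at most three of them.

1. The history of a leaf repeats the corresponding bit register, or repeats 0 if the leaf is padding. The history of any other node at round 0 is $(0)$.
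2. Entry $i$ of a digest is obtained by (1) from the preceding history of child $i$.
3. A history at round $\tau\ge1$ of a non-leaf node is its preceding history followed by the symbol (2), computed from its digest.
4. The hash for $(s,0)$ is zero. The hash for $(s,\ell)$ is the hash for $(s,\ell-1)$ plus the $\ell$-th bit register of $s$ times the hash of the $\ell$-th unit vector.

For every assignment $\varphi$ of values to at most $r+4$ registers, we have a vector of variables $z_\varphi=(\mu_\varphi,y_\varphi)$. The constraints are

$$z_\emptyset=(1,y),\qquad\mu_\varphi\ge0,\qquad y_\varphi\in\mu_\varphi Q,\tag{3}$$

$$\sum_az_{\varphi\cup\{X=a\}}=z_\varphi\qquad\text{if }|\varphi|<r+4\text{ and register }X\text{ is not assigned by }\varphi,\tag{4}$$

$$z_\varphi=0\qquad\text{if }\varphi\text{ assigns all registers of a rule and violates it},\tag{5}$$

$$(y_\varphi)_i=b\,\mu_\varphi\qquad\text{if }\varphi\text{ gives the value }b\text{ to the bit register of coordinate }i.\tag{6}$$

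The last condition in (3) is written by homogenizing the system of $Q$. The whole system has size $M^{O(r)}$.

A 0/1 point $y$ of $Q$ determines a true value for each register, and these values obey all rules. Setting $z_\varphi=(1,y)$ for true assignments and $z_\varphi=0$ for the others gives a solution.

Now fix any solution. For an event $B$ that depends on at most $r+4$ registers, let $z(B)=(\mu(B),y(B))$ be the sum of $z_\varphi$ over the assignments of these registers that satisfy $B$. By (4), this does not change if further registers are included, up to the limit $r+4$. On any such set of registers, $\mu$ is therefore a probability distribution under which their rules hold. All coordinates of $y(B)$ lie in $[0,\mu(B)]$.

### 4.3 Correctness

For a seed $\omega$, let $\Theta_\omega(s,\pi)$ be the event that the hash register for $(s,|\pi|)$ equals the hash of $\pi$.

**Claim 3** *Let $i\le|\pi|$, and let $B$ be the event that the $i$-th bit register of $s$ differs from $\pi_i$. The average of $\mu(B\wedge\Theta_\omega(s,\pi))$ over all seeds is at most $\delta$.*

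**Proof:** Call a register for $(s,|\pi|)$ *matching* if its value is the one obtained when $\pi$ is hashed. Consider the path from leaf $i$ to the root. Let $Y_{\ell,\tau}$ be the event that the history at round $\tau$ of the node of height $\ell$ on this path is matching. Let $f(\ell,\tau)$ be the average of $\mu(B\wedge Y_{\ell,\tau})$ over the seeds. Rule 1 gives $f(0,\tau)=0$, and clearly $f(\ell,0)\le1$.

Let $\ell,\tau\ge1$, and fix the first $\tau-1$ pairs of the seed. Put

$$W=B\wedge Y_{\ell,\tau-1}\wedge\neg Y_{\ell-1,\tau-1}.$$

This event does not depend on $\xi_\tau$ or $\zeta_\tau$. Let $J$ be the event that the digest at height $\ell$ and round $\tau$ is matching. These events involve five registers in all. By rule 3, $Y_{\ell,\tau}$ implies $Y_{\ell,\tau-1}$, so

$$\mu(B\wedge Y_{\ell,\tau})\le\mu(B\wedge Y_{\ell-1,\tau-1})+\mu(W\wedge J)+\mu(W\wedge\neg J\wedge Y_{\ell,\tau}).$$

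Split the second term according to the value of the history of the child on the path, which is not matching. For each such value, rule 2 allows $J$ only if $\xi_\tau$ is a root of a fixed nonzero polynomial of degree less than $2m$. The average of this term is thus at most $(2m/q)\,\mu(W)$.

For the third term, fix $\xi_\tau$ and split according to the value of the digest, which is not matching. For each such value, rule 3 allows $Y_{\ell,\tau}$ only if $\zeta_\tau$ is a root of a fixed nonzero polynomial of degree less than $k$. The average of this term is at most $(k/q)\,\mu(W)$.

Put $\psi=(2m+k)/q\le1/(4k)$. Since $\mu(W)\le\mu(B\wedge Y_{\ell,\tau-1})$, we obtain

$$f(\ell,\tau)\le f(\ell-1,\tau-1)+\psi f(\ell,\tau-1).$$

By induction, $f(\ell,\tau)\le2^\tau\psi^{\tau-\ell}$. Hence $f(m,2m)\le(4\psi)^m\le k^{-m}\le\delta$. □

**Proof of Proposition 1:** For a pattern $E$ with pairs $(s_a,\pi_a)$, define $z(E)$ as the average of

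$$z\Big(\bigwedge_a\Theta_{\omega_a}(s_a,\pi_a)\Big)$$

over independent uniform seeds $\omega_a$. This does not depend on the order of the pairs, and $y(E)\in\mu(E)Q$ by convexity.

By (6), the quantity in (a) is the average probability that all the events $\Theta$ hold while the bit register of coordinate $i$ differs from $b$. Dropping all events $\Theta$ except the one that prescribes this bit, and applying Claim 3, gives (a).

For (b), let $\pi$ be a word shorter than $s$, and let $X$ be the bit register of the next coordinate of $s$. By rule 4 and linearity, when $X=b$ the events $\Theta_\omega(s,\pi)$ and $\Theta_\omega(s,\pi b)$ coincide. Therefore

$$z(E,(s,\pi0))+z(E,(s,\pi1))-z(E,(s,\pi))$$

is a sum of two averages. For $b=0,1$, the corresponding average is that of $z$ on an event that implies both $\Theta_\omega(s,\pi b)$ and $X\ne b$. By Claim 3, all coordinates of the sum lie in $[0,2\delta]$. By rule 4, adding a pair with the empty word does not change $z(E)$. Any code $\Pi$ is obtained from the empty word by $|\Pi|-1$ replacements of a word by its two extensions. This proves (b). □

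## 5 The formulation of the covering problem

We now prove Theorem 3. Put $\eta=\varepsilon/8$ and $\bar n=\max\{1,\max_vn_v\}$. Let $L\ge1$ be the least integer such that $2^L$ exceeds every demand and the total size of all items.

### 5.1 Variables and constraints

We first define a polytope $Q$, all of whose variables lie in $[0,1]$. The variable $x_{e,S}$ indicates that item $e$ takes option $S$, and

$$\sum_Sx_{e,S}=1,\qquad b_{e,i}=\sum_{S\ni i}x_{e,S}.\tag{7}$$

Each node $v$ has $L$ variables, which represent the binary digits of a number $h_v$. The digits are fixed so that $h_v=0$ at a root and $h_v=D_v$ at a leaf.

For each internal node $v$, each $i\le K$ and each $0\le\ell\le n_v$, there are $L$ variables for the digits of a number $R_{v,i,\ell}$. We impose the following equation, which is linear in the digits and in which $e$ ranges over items of $v$:

$$R_{v,i,\ell}=\sum_{e>\ell}p_eb_{e,i}.\tag{8}$$

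We also want the condition

$$h_v+\sum_{e\le\ell}p_eb_{e,i}+R_{v,i,\ell}-h_{v_i}\ge0,\tag{9}$$

and we impose it through a network that performs the addition digit by digit. A counter starts at 0. For $t=0,\dots,L-1$, it reads and adds digit $t$ of $h_v$ and of $R_{v,i,\ell}$. It reads and adds $b_{e,i}$ for every $e\le\ell$ such that digit $t$ of $p_e$ is 1. It then reads and subtracts digit $t$ of $h_{v_i}$, and is halved, rounding down. The computation accepts if the final value is nonnegative. On consistent 0/1 readings, the final value is the integer part of $2^{-L}$ times the left side of (9).

The counter takes $O(\bar n)$ values. So the computations are the paths of a layered network of polynomial size, with one layer of arcs for each reading. We require a unit flow from the initial node to the accepting nodes. In each layer, the flow on the arcs that read 1 must equal the variable being read.

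Such a flow decomposes into a probability distribution on accepting paths. Each reading then has the right mean, although two readings of the same variable may disagree.

This completes the description of $Q$. Every feasible selection extends to a 0/1 point of $Q$, with $h_v$ equal to the load at internal nodes. As strings we take

- the digits of $h_v$, most significant first, for each node $v$;
- the sequence $b^{v,i}=(b_{1,i},\dots,b_{n_v,i})$, for each internal node $v$ and each $i\le K$.

Our formulation is the system of Proposition 1 for this polytope and these strings, with $r=2K+1$. The value of $\delta$ is fixed in Section 5.3 and does not depend on the costs. The first assertion of Theorem 3 is now clear.

### 5.2 The cost at one node

Fix the costs. If the optimum is 0, there is nothing to prove. Otherwise, scale the costs so that the optimum is 1, and then replace each cost by its minimum with 1. This keeps the optimum equal to 1 and does not increase $c\cdot x$. We write $c_v(y)$ for the part of $c\cdot x$ due to the items of $v$.

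Let $V_v(h)$ be the minimum cost of meeting the demands in the subtree of $v$, using the items of this subtree, when $v$ has load $h$. It is $\infty$ if this is impossible. The function $U_v=\min\{1,V_v\}$ is nonincreasing. We have $U_v(D_v)=0$ at a leaf, and the values $U_v(0)$ at the roots sum to 1. If a choice of options for the items of $v$ has cost $C$ and adds $a_i$ to the load of $v_i$, then

$$U_v(h)\le C+\sum_iU_{v_i}(h+a_i).\tag{10}$$

Let $\gamma$ be $\eta$ divided by the number of nodes. For each node $v$ we define a code $\Pi_v$ for the string $h_v$. With each word $I\in\Pi_v$ we associate two numbers $\mathrm{lo}(I)\le\mathrm{hi}(I)$.

- If $v$ is a root or a leaf, then $\Pi_v$ contains only the empty word, and both numbers are the fixed value of $h_v$.
- Otherwise, divide $\{0,\dots,2^L-1\}$ into the intervals on which $\lfloor U_v/\gamma\rfloor$ is constant. Divide each of these into at most $2L$ dyadic intervals. A dyadic interval is the set of numbers with a given binary prefix $I$. These prefixes form $\Pi_v$, and $\mathrm{lo}(I)$ and $\mathrm{hi}(I)$ are the ends of the interval.

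In both cases,

$$|\Pi_v|\le2L(1/\gamma+1),\qquad U_v(\mathrm{lo}(I))\le U_v(\mathrm{hi}(I))+\gamma.\tag{11}$$

Now fix an internal node $v$, and words $I_0\in\Pi_v$ and $I_i\in\Pi_{v_i}$ for $i=1,\dots,K$. Put

$$q_i=\mathrm{lo}(I_i)-\mathrm{hi}(I_0),\qquad Z=\max\Big\{0,\ U_v(\mathrm{hi}(I_0))-\sum_{i=1}^KU_{v_i}(\mathrm{lo}(I_i))\Big\}.$$

By (10), *every choice of options for the items of $v$ with $a_i\ge q_i$ for all $i$ costs at least $Z$.*

Call an option *cheap* if it costs at most $\theta=\eta Z/(K(K+1))$. Let $S_e^*$ be the largest cheap option of item $e$. Let $\pi$ be a word for $b^{v,i}$. A position $e\le|\pi|$ is

- an *excess* if $\pi_e=1$ and $i\notin S^*_e$;
- an *omission* if $\pi_e=0$ and $i\in S^*_e$.

Positions of either kind are *differences*. Put $\kappa_0=\lceil K(K+1)/\eta\rceil$. Let $\Gamma_i$ be the code for $b^{v,i}$ obtained by cutting each word of full length just after its $(\kappa_0+K)$-th difference, if it has that many. A word of $\Gamma_i$ is determined by its differences, so $|\Gamma_i|\le(\bar n+1)^{\kappa_0+K}$.

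A *local pattern* at $v$ is a pattern formed by words $I_0,\dots,I_K$ as above, followed by words $\pi_i\in\Gamma_i$ for $i=1,\dots,K$. The codes $\Gamma_i$ depend on $I_0,\dots,I_K$. The *deviation* of a point $y\in Q$ from a pattern is the sum, over the prescribed coordinates, of the distance between the coordinate and its prescribed value.

**Proposition 2** *If the deviation $\Delta$ of $y\in Q$ from a local pattern at $v$ is at most $\Delta_0=\min\{\eta,1/(3\bar nL)\}$, then $c_v(y)\ge(1-2\eta)Z$.*

**Proof:** We distinguish two cases.

*Case 1. Some $\pi_i$ has at least $\kappa_0$ excesses.* At an excess $e$, every option containing $i$ is larger than $S_e^*$, so it costs more than $\theta$. Hence

$$c_v(y)\ge\theta(\kappa_0-\Delta)\ge(1-\eta)Z.$$

*Case 2. Every $\pi_i$ has fewer than $\kappa_0$ excesses.* Then each $\pi_i$ either has full length or has at least $K+1$ omissions. We construct a choice of options with $a_i\ge q_i$ for all $i$. Put

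$$\ell_i=|\pi_i|,\qquad\rho_i=q_i-\sum_{e\le\ell_i}p_e(\pi_i)_e .$$

Draw a random accepting path in the network for $(v,i,\ell_i)$. Each variable is read at most $L$ times. So, with probability at least $1-L\Delta$, all readings of prescribed variables give the prescribed values. On such a path, the number read for $h_v$ is at most $\mathrm{hi}(I_0)$, and the number read for $h_{v_i}$ is at least $\mathrm{lo}(I_i)$. Since the path accepts, the number read for $R_{v,i,\ell_i}$ is at least $\rho_i$. This number is nonnegative on all paths. Taking its expectation and using (8), we get

$$\sum_{e>\ell_i}p_eb_{e,i}\ge(1-L\Delta)\max\{\rho_i,0\}.\tag{12}$$

If $\pi_i$ has full length, the left side is 0, so $\rho_i\le0$. Otherwise, call $i$ *open*. For open $i$, the left side is at most $\bar n\,p_{\ell_i}$, and (12) gives

$$\sum_{e>\ell_i}p_eb_{e,i}\ge\rho_i-2L\Delta\bar n\,p_{\ell_i}.$$

Call an option of item $e$ *compatible* if it agrees with $(\pi_i)_e$ for every $i$ with $e\le\ell_i$. The total $x$-value of the incompatible options of the items of $v$ is at most $\Delta$. Set these values to zero and renormalize each item. The resulting vector $x'$ costs at most $c_v(y)/(1-\Delta)$. For each $i$, the sum over $e$ of the decreases in $b_{e,i}$ is at most $\Delta$. Since $2L\Delta\bar n+\Delta\le1$, we have

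$$\sum_{e>\ell_i}p_eb'_{e,i}\ge\rho_i-p_{\ell_i}\qquad\text{for all open }i.\tag{13}$$

Minimize the cost over all fractional choices of compatible options that satisfy (13), and take an optimal vertex. There is one equation for each item and there are at most $K$ further constraints, so at most $K$ items are fractional. Give each of them the cheapest option in its support. This does not increase the cost, and it decreases the left side of (13) by at most $Kp_{\ell_i}$.

All chosen options are compatible. Hence $a_i\ge q_i-(K+1)p_{\ell_i}$ for open $i$, and $a_i\ge q_i$ for the other $i$.

Finally, for each open $i$, take $K+1$ omissions $e$ of $\pi_i$ and give these items the options $S_e^*$. The compatible option of such an item does not contain $i$, whereas $S_e^*$ does. As the options form a chain, the replacement enlarges the option, and no load decreases. Each of these items has size at least $p_{\ell_i}$, so now $a_i\ge q_i$ for all $i$. The cost has increased by at most $K(K+1)\theta=\eta Z$. Therefore

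$$Z\le\frac{c_v(y)}{1-\Delta}+\eta Z,$$

which gives $c_v(y)\ge(1-\eta)^2Z\ge(1-2\eta)Z$. □

### 5.3 The overall cost

Take a solution of the formulation, with the vectors $z(E)$ given by Proposition 1. By (11) and the bound on $|\Gamma_i|$, each node has at most $N^{O(K^3/\varepsilon)}$ local patterns. Below, $\mathrm{err}$ denotes any quantity of absolute value at most $\delta N^{O(K^3/\varepsilon)}$. The implied constants are independent of the costs and of $\delta$.

For each node $v$, define

$$\Phi_v=\sum_{I\in\Pi_v}\mu\big((h_v,I)\big)\,U_v(\mathrm{hi}(I)).$$

This is 0 at a leaf and $U_v(0)$ at a root. Fix an internal node $v$. In the following sums, $E$ ranges over its local patterns, and $Z(E)\le1$ is the corresponding value of $Z$.

First apply Proposition 1(b) to the $2K+1$ words in turn. All costs are at most 1, so

$$c_v(y)=\sum_Ec_v(y(E))+\mathrm{err}.\tag{14}$$

Next, $E$ prescribes at most $\nu=(K+1)L+K\bar n$ coordinates. If $\mu(E)\ge\delta\nu/\Delta_0$, then by Proposition 1(a) the point $y(E)/\mu(E)\in Q$ has deviation at most $\Delta_0$ from $E$, and Proposition 2 applies to it. Otherwise, $\mu(E)$ is itself an error term. In both cases,

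$$c_v(y(E))\ge(1-2\eta)\mu(E)Z(E)+\mathrm{err}.\tag{15}$$

Finally, (11) gives

$$Z(E)\ge U_v(\mathrm{hi}(I_0))-\sum_iU_{v_i}(\mathrm{hi}(I_i))-K\gamma .$$

Each term on the right depends on at most one of the words $I_0,\dots,I_K$. Multiply by $\mu(E)$, and use Proposition 1(b) to sum out first the words $\pi_i$ and then the other words $I_i$. This is allowed because $\mu(E)$ does not depend on the order of the pairs. We obtain

$$\sum_E\mu(E)Z(E)\ge\Phi_v-\sum_i\Phi_{v_i}-K\gamma+\mathrm{err}.\tag{16}$$

Add (14)–(16) over all internal nodes. The terms $\Phi_v$ cancel, except at the roots, where they sum to 1, and at the leaves, where they vanish. The terms $K\gamma$ sum to at most $\eta$. Thus

$$c\cdot x\ge(1-2\eta)(1-\eta)+\mathrm{err}.$$

Choose $\delta=N^{-CK^3/\varepsilon}$, where $C$ is an absolute constant large enough to make the last error at most $\eta$. Then

$$c\cdot x\ge1-4\eta=1-\varepsilon/2\ge1/(1+\varepsilon).$$

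By Proposition 1, the system is built in time $(N/\delta)^{O(K)}=N^{O(K^4/\varepsilon)}$. This proves Theorem 3. □

## 6 The formulation of the scheduling problem

### 6.1 Total weighted tardiness

**Proof of Theorem 1:** Take $g=\lceil72/\varepsilon\rceil$. For each of the $gK$ shifts, write the system of Theorem 3 with accuracy $\varepsilon/3$, in its own variables $x^{\alpha\beta}$. Add, for each job $j$, the constraint

$$\Big(1+\frac\varepsilon3\Big)T_j\ \ge\ \frac1{gK}\sum_{\alpha,\beta}\ \sum_{e\text{ item of }j}\ \sum_S\mathrm{delay}(e,S)\,x^{\alpha\beta}_{e,S}.\tag{17}$$

By Claim 2, the projection of this system on the variables $T_j$ is a relaxation.

Given $w\ge0$, let an option of job $j$ cost $w_j$ times its delay. By Claim 1, every covering instance has optimum at least $\mathrm{OPT}(w)$. Multiplying (17) by $w_j$, summing over $j$, and applying Theorem 3 to each shift gives

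$$\mathrm{OPT}(w)\le(1+\varepsilon/3)^2\,w\cdot T\le(1+\varepsilon)\,w\cdot T.$$

The system has polynomial size because $K$ depends only on $\varepsilon$. □

These constraints can be added to any exact compact MIP in which the tardiness of each job is a linear expression. The linear ordering formulation and the interval-indexed formulation of [6] are examples. No schedule is cut off and no integer variable is added. The resulting root bound is at least $\mathrm{OPT}(w)/(1+\varepsilon)$, and hence at least the time-indexed bound divided by $1+\varepsilon$. It can also be much larger than the time-indexed bound.

**Example:** Take $k$ jobs of length $k$ and one job of length $k+1$, all with weight 1 and due date $k(k+1)$. Add a heavy job with length $k+1$, weight $k+1$ and due date $(k+1)^2$. Add also $k$ unit jobs of weight 0, so that $n=2k+2$. The last job of positive weight completes after time $(k+1)^2$, so $\mathrm{OPT}\ge k+1$.

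The time-indexed relaxation admits the following mixture of two sequences, where copies are shared equally among identical jobs.

- With coefficient $k/(k+1)$: $k+1$ jobs of length $k$, the heavy job, and $k+1$ unit jobs.
- With coefficient $1/(k+1)$: $k$ copies of the light job of length $k+1$, the heavy job, and one more copy of that light job.

Every job appears once on average, and the cost is 2. So the time-indexed formulation has gap at least $n/4$ on this instance. ♠

### 6.2 Other objective functions

**Proposition 3** *Fix $0<\varepsilon\le1$ and $\kappa\ge1$, and suppose there are no release dates or deadlines. For each of the following two classes of objectives, one can construct in polynomial time, from $p$ and $d$ alone, the constraints of a linear program. For every objective in the class, a suitable linear objective function gives it a value between $\mathrm{OPT}/(1+\varepsilon)$ and $\mathrm{OPT}$.*

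*(a) $\sum_jF_j(C_j)$, where $F_j$ is continuous and piecewise linear, vanishes up to $d_j$, and has all its slopes in $[w_j,\kappa w_j]$ after $d_j$, for some $w_j\ge0$.*

*(b) The weighted number of late jobs.*

**Proof:** (a) Use the systems of Section 6.1 without (17), with $g=\lceil72\kappa/\varepsilon\rceil$. An option of job $j$ with delay $t$ costs $F_j(d_j+t)$. We minimize the average cost over the shifts, divided by $1+\varepsilon/3$. By Claim 1 and Theorem 3, the value is at least $\mathrm{OPT}/(1+\varepsilon)$.

In the selections of Claim 2, the largest delay of job $j$ is at least $T_j$. So the options of this job cost at most

$$F_j(C_j)+\kappa w_j(\text{total delay}-T_j).$$

Since $w_jT_j\le F_j(C_j)$, the average cost is at most $(1+24\kappa/g)F_j(C_j)$. Hence the value is at most $\mathrm{OPT}$.

(b) Take $K=2$, and a path with one internal node for each distinct due date $d$, in increasing order. The first child of this node is a leaf with demand $\max\{0,D(d)\}$. Its second child is the next node of the path, or a leaf with demand 0 at the end of the path. Each job with due date $d$ is an item of this node, with the options $\emptyset$ and $\{1,2\}$. The latter option costs $w_j$. A selection is feasible exactly when the jobs with the empty option can all be on time. Theorem 3 now applies. □

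## 7 Release dates

We use the following result of Kothari, Meka and Raghavendra [14]. For every $\eta>0$, there is $c'>0$ such that, for large $\nu$, every linear relaxation of Max-Cut on $\nu$ vertices with integrality gap less than $2-\eta$ has size at least $2^{\nu^{c'}}$. Here the relaxation may have auxiliary variables, and the graph enters only through the objective.

**Proof of Theorem 2:** Number the pairs of vertices $e=1,\dots,m$, where $m=\binom\nu2$. Put $A_e=2\cdot5^e$, and put $B_u=2\cdot5^{m+u}$ for each vertex $u$.

The time axis starts with two *main bins*, each of length $\sum_uB_u+2\sum_eA_e$. They are followed by *private bins* $1,\dots,m$, where bin $e$ has length $2A_e+1$. Consecutive bins are separated by a slot of length 1. There are four kinds of jobs.

- Each separating slot has a unit job, released at the start of the slot and due at its end.
- Each vertex $u$ has two jobs $u^+$ and $u^-$, released at 0 and due at the end of the second main bin. Both have basic length $B_u$. For each pair $e=\{u,v\}$ with $u<v$, we add $A_e$ to the lengths of $u^+$ and $v^-$.
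- Each pair $e$ has one *whole* job of length $2A_e$ and two *half* jobs of length $A_e$. They are released at 0 and due at the end of private bin $e$.
- Each pair $e$ has a unit *probe* job, released $A_e$ after the start of private bin $e$ and due one time unit later. We denote its tardiness by $T_e$.

There are $n=\Theta(\nu^2)$ jobs, and the data have $O(n)$ bits. Call a schedule *proper* if all jobs other than probes are on time.

Consider a proper schedule. The vertex, whole and half jobs lie inside the bins. They have even lengths, and their total length is $2\sum_uB_u+6\sum_eA_e$. So they fill both main bins exactly, and they occupy exactly $2A_e$ time units in private bin $e$.

Among these jobs, only those of pairs $e'\ge e$ can be on time in private bin $e$, and those with $e'>e$ are too long. Thus the bin contains either the whole job of $e$ or its two halves. In the first case, $T_e\ge A_e$.

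Divide all lengths by 2 and write them in base 5. No carry occurs when the jobs of the main bins are added. Hence the first main bin contains exactly one of $u^+$ and $u^-$, for every $u$. This defines a cut of the vertex set. If the pair $e=\{u,v\}$ is not cut, the vertex jobs contribute exactly one term $A_e$ to the first main bin. This bin then needs a half job of $e$, so the whole job is in the private bin and $T_e\ge A_e$.

Conversely, every cut gives a proper schedule in which $T_e=0$ for cut pairs and $T_e=A_e$ for the others. For a cut pair, put the whole job in the main bin that needs it, and put the probe between the two halves in the private bin. For an uncut pair, put one half in each main bin, and put the whole job and then the probe in the private bin.

Now let $\Omega$ be a relaxation with gap at most $\rho$. By separation, for every $T\in\Omega$, the vector $\rho T$ dominates a convex combination of tardiness vectors. Intersect $\Omega$ with the equations $T_j=0$ for all jobs other than probes. On this intersection, only proper schedules occur in the convex combination.

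Put $y_e=1-T_e/A_e$ and require $0\le y_e\le1$. The resulting set of vectors $y$ contains all cut vectors. For a graph of total edge weight $W$ and maximum cut $C\ge W/2$, every such $y$ has objective value at most

$$W-(W-C)/\rho\ \le\ (2-1/\rho)\,C.$$

We have obtained a relaxation of Max-Cut with gap at most $2-1/\rho$, using only $2m$ more inequalities than $\Omega$. The result of [14] with $\eta=1/(2\rho)$ completes the proof. □

## 8 Conclusions

For total weighted tardiness without release dates or deadlines, a compact formulation can come within any fixed factor $1+\varepsilon$ of the optimum, simultaneously for all weights. With release dates, no compact weight-independent formulation has a constant gap. The lower bound also applies to earliness-tardiness with release dates when the earliness weights may be zero.

The degree of our polynomial is far too large for computation, so the formulation establishes what is possible and is not meant to be given to a solver. It would be useful to know whether gap $1+\varepsilon$ can be reached with size $f(\varepsilon)N^{O(1)}$, and whether a small part of the constraints already improves the interval-indexed bound.

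We have not settled the case of arbitrary nondecreasing piecewise linear costs without release dates. Sections 4 and 5 place no restriction on the costs of nonempty options beyond nonnegativity. The limitation comes from Claim 2, which moves completion times to grid points and needs control on the growth of the penalty.
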